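\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\bf Uniqueness without Growth Conditions for Risk-Sensitive HJB Equations with Autonomous Dynamics: Dimension One versus Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We ask whether the Hamilton--Jacobi--Bellman equation of a finite-horizon risk-sensitive control problem determines the value function when no growth condition is imposed on its viscosity solutions. The dynamics are Lipschitz and may degenerate, the control set is compact, the costs are bounded and Lipschitz, and the risk parameter is any positive number. For a scalar state with time-independent dynamics, we prove that the value function is the only continuous viscosity solution. In dimension two this is false: a linear system admits infinitely many smooth solutions of at most linear growth. We also show that a T\"acklind-type integral test decides exactly which upper growth bounds give uniqueness for all problems in dimension at least two. The test does not involve the risk parameter.

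\section{Introduction}

The \emph{dynamic programming principle} (DPP) shows that the value function of a control problem is a viscosity solution of a \emph{Hamilton--Jacobi--Bellman} (HJB) equation. In applications one argues in the opposite direction: one finds a solution of the equation and identifies it with the value function. This requires a uniqueness theorem for a class that contains the solution found.

We study this step for the controlled \emph{stochastic differential equation} (SDE)
\begin{equation}\label{sde}
dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\qquad X(t)=x\in\R^n,
\end{equation}
with the risk-sensitive cost
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\mu^{-1}\log\mathbb{E}\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))\,ds+\mu h(X(T))\Big\},\qquad\mu>0.
\end{equation}
Dong and Shi \cite{DS26} relate the adjoint processes of this problem to the jets of its value function $V$. They assume that the control set is compact, that $b,\sigma$ are Lipschitz in $x$, and that $f,h$ are bounded and Lipschitz in $x$. We keep these assumptions. In their Lemma 3.2, attributed to Moon \cite{M21}, $V$ is said to be the unique viscosity solution when $\mu$ is below a threshold $\mu^*$, and their Example 5.2 relies on this. Their definition of a viscosity solution contains no growth condition.

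At $\mu=0$ such a statement is ruled out by Tychonoff's null solutions of the heat equation. For $\mu>0$, however, the function $e^{\mu v}$ associated with a solution $v$ is a \emph{positive} solution of a Bellman equation, and Widder \cite{W44} proved that positive solutions of the heat equation are determined by their initial values, whatever their growth. This suggests our question. \emph{Does risk sensitivity make growth conditions unnecessary, and does the size of $\mu$ matter?}

Uniqueness under growth conditions is well studied. Kobylanski \cite{K00} treated bounded solutions of equations with a quadratic gradient term. Da Lio and Ley \cite{DL06} allowed quadratic growth, in a framework that covers the present equation when $\sigma$ is bounded. For Lipschitz coefficients and no quadratic gradient term, Barles, Buckdahn and Pardoux \cite{BBP97} and Buckdahn and Li \cite{BL08} allowed the growth $\exp(C\log^2|x|)$, which corresponds here to $v\le C\log^2|x|$. For solutions of the heat equation that may change sign, the exact class is due to T\"acklind \cite{T36}.

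Widder's theorem has been extended to many linear equations. See Pinchover \cite{P96} and Ishige and Murata \cite{IM01} for nondegenerate operators, Kogoj, Pinchover and Polidoro \cite{KPP16} for a class of hypoelliptic operators without drift, and \cite[Theorem 3.6]{AP19} for hypoelliptic Kolmogorov operators with linear drift. Murata \cite{Mu95} showed that it can fail for rapidly growing potentials. These theories use linearity together with Harnack inequalities or kernel estimates. Our equation is nonlinear and its diffusion coefficient may vanish, so these tools are unavailable.

Under the assumptions above, and for every $\mu>0$, we obtain the following results.

(1) If $n=1$ and $b,\sigma$ do not depend on time, then $V$ is the only continuous viscosity solution (Theorem \ref{thm:one}). Both coefficients may be controlled, and no ellipticity is assumed. A crossing argument in the $(t,x)$-plane replaces the Harnack inequality. Time independence cannot be dropped (Example 5.2).

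(2) If $n\ge2$, positivity of $e^{\mu v}$ gives no improvement, in general, on T\"acklind's class. For every growth bound that fails his integral test, we construct smooth, time-independent, uncontrolled dynamics with infinitely many solutions below that bound (Theorem \ref{thm:two}). The same dynamics work for all $\mu>0$. For linear dynamics there can be infinitely many smooth solutions of at most linear growth (Example 5.1).

(3) Together with a comparison theorem proved by classical means (Theorem \ref{thm:comp}), this identifies the uniqueness classes. For instance, let $n\ge2$, $0\le\gamma\le1$ and $q\ge0$. The bound $v\le C(1+|x|)^q$ gives uniqueness for all problems with $|\sigma|\le C(1+|x|)^\gamma$ if and only if
\begin{equation}\label{power}
q\le2(1-\gamma).
\end{equation}

In particular, the uniqueness assertion of \cite[Lemma 3.2]{DS26} is false as stated there, while in the setting of that paper's two examples it holds without any threshold. Our counterexamples concern that formulation only, not versions with additional hypotheses.

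Section 2 sets up the problem, and Section 3 collects the viscosity solution tools. The theorems are stated in Section 4 and are followed by two examples in Section 5. Section 6 lists some questions left open. The theorems are proved in the Appendix.

$\mathit{Notations}$. We write $\jp{x}=(1+|x|^2)^{1/2}$ and $r_+=\max\{r,0\}$. The symbol $\top$ denotes transposition. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. The parabolic boundary of $[\tau_1,\tau_2]\times\bar B$ is $(\{\tau_1\}\times\bar B)\cup([\tau_1,\tau_2]\times\partial B)$. We fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Unnumbered constants $C$ may vary.

\section{Problem statement and preliminaries}

\subsection{Problem formulation}

Fix $T>0$, $\mu>0$ and a nonempty compact subset $U$ of a Euclidean space. As in \cite{DS26}, an admissible control on $[t,T]$ consists of a complete probability space, a one-dimensional Brownian motion $W$ on it, and a $U$-valued process $u(\cdot)$ that is progressively measurable for the augmented filtration of $W$. The following assumptions hold throughout.

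\medskip\noindent
$\mathbf{Assumption\ 1}$\ The maps $b,\sigma:[0,T]\times\R^n\times U\to\R^n$ are uniformly continuous, and are Lipschitz in $x$ with a constant $L$ independent of $(t,u)$.

\smallskip\noindent
$\mathbf{Assumption\ 2}$\ The maps $f:[0,T]\times\R^n\times U\to\R$ and $h:\R^n\to\R$ are bounded, uniformly continuous and $L$-Lipschitz in $x$.

\medskip
{\bf Problem (RS)}. Minimize \eqref{cost} subject to \eqref{sde} over the admissible controls. The infimum is denoted by $V(t,x)$.

\subsection{Growth classes}

We say that a problem has \emph{exponent} $\gamma\in[0,1]$ if $|\sigma(t,x,u)|\le C\jp{x}^\gamma$. Every problem has exponent $1$. Put
\[
d_\gamma(r)=\int_0^r\jp{s}^{-\gamma}\,ds,\qquad r\in\R.
\]
A \emph{gauge} is a nondecreasing function $\Phi:[0,\infty)\to[1,\infty)$. The class $\mathcal K_{\gamma,\Phi}$ consists of all $v\in C([0,T]\times\R^n)$ such that, for some $C>0$,
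\[
v(t,x)\le C\,\Phi\big(d_\gamma(|x|)\big)\qquad\text{for all }(t,x).
\]
No lower bound is required. T\"acklind's condition is
\begin{equation}\label{tack}
\int_1^\infty\frac{r\,dr}{\Phi(r)}=\infty.
\end{equation}

\subsection{Explosion probabilities}

The next lemma is the source of our time-independent counterexamples. Much more is known about explosion times, see \cite{KR16}. We prove the part that we need.

\begin{mylem}\label{lem:expl}
Let $m:\R\to(0,\infty)$ be smooth, with $\ell:=m'/m$ bounded and $\int_0^\infty dy/m(y)<\infty$. For $(\tau,y)\in\R^2$, let $F(\tau,y)$ be the probability that the solution of
\[
d\eta(s)=\big(m-\tfrac12\ell\big)(\eta(s))\,ds+dW(s),\qquad\eta(0)=y,
\]
has exploded by time $\tau$. Then $F\in C^\infty(\R^2)$, $F=0$ for $\tau\le0$, and for each $\tau>0$ we have $F(\tau,y)>0$ for all large $y$. If $\varphi'=m$, then
\begin{equation}\label{g0}
g_0(\tau,y,\xi):=e^{\varphi(y)-\xi}F(\tau,y)
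\quad\text{satisfies}\quad
\partial_\tau g_0=\tfrac12(\partial_y^2-\ell\,\partial_y)g_0+\tfrac12m^2\partial_\xi g_0.
\end{equation}
\end{mylem}

\begin{proof}
Let $F_j(\tau,y)$ be the probability of leaving $(-j,j)$ by time $\tau$. On $(0,\infty)\times(-j,j)$ it is the bounded classical solution of
\begin{equation}\label{Feq}
F_\tau=\tfrac12F_{yy}+\big(m-\tfrac12\ell\big)F_y
\end{equation}
with initial value $0$ and lateral value $1$. Its extension by zero to $\tau\le0$ is a distributional solution on $\R\times(-j,j)$, and is therefore smooth. Since $F_j\downarrow F$, interior parabolic estimates show that $F$ is smooth and solves \eqref{Feq} on $\R^2$. Substitution, with $m'=\ell m$, gives \eqref{g0}.

Put $l=\|\ell\|_\infty$. Then $m(y')\ge e^{-l}m(y)$ for $|y-y'|\le1$. Together with the integrability of $1/m$, this gives $m(y)\to\infty$ as $y\to\infty$. The event $\{\sup_{s\le\tau}|W(s)|\le1\}$ has positive probability. On it, for large $y$, the function $a=\eta-W$ satisfies
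\[
\dot a\ge e^{-l}m(a)-l/2\ge\tfrac12e^{-l}m(a)
\]
until time $\tau$ or explosion. Hence $\eta$ explodes before $\tau$ as soon as $2e^l\int_y^\infty dr/m(r)<\tau$.
\end{proof}

\section{DPP and the HJB equation}

The DPP for Problem (RS) leads to the equation
\begin{equation}\label{hjb}
v_t+\min_{u\in U}G(t,x,u,v_x,v_{xx})=0,\qquad v(T,\cdot)=h,
\end{equation}
where, with $b,\sigma,f$ evaluated at $(t,x,u)$,
\[
G(t,x,u,p,P)=f+b^\top p+\frac\mu2|\sigma^\top p|^2+\frac12\sigma^\top P\sigma.
\]

\begin{mydef}
A function $v\in C([0,T]\times\R^n)$ is a viscosity subsolution of \eqref{hjb} if $v(T,\cdot)\le h$ and $\phi_t+\min_uG(t,x,u,\phi_x,\phi_{xx})\ge0$ at each local maximum point $(t,x)\in(0,T)\times\R^n$ of $v-\phi$, for every $\phi$ of class $C^{1,2}$. Supersolutions are defined with minima and reversed inequalities. A viscosity solution has both properties.
\end{mydef}

In \cite{DS26} the inequalities are also required at $t=0$. The solutions that we construct meet this requirement too, so our results hold for either definition.

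Put $\lambda=1+\mu\|f\|_\infty$ and
\begin{equation}\label{transf}
w(\tau,x)=\exp\{\mu v(T-\tau,x)-\lambda\tau\}.
\end{equation}
With the coefficients evaluated at $(T-\tau,x,u)$, and for $\varepsilon\ge0$, define
\[
\LL^u_\varepsilon w=\tfrac12\sigma^\top w_{xx}\sigma+\tfrac\varepsilon2\Delta w+b^\top w_x,\qquad c=\lambda-\mu f\in[1,2\lambda].
\]
We consider the equations
\begin{equation}\tag{$E_\varepsilon$}
w_\tau=\min_{u\in U}\{\LL^u_\varepsilon w-cw\}.
\end{equation}
Subsolutions satisfy ``$\le$'' in the viscosity sense, and all sub- and supersolutions below are continuous on $[0,T]\times\R^n$. The change of unknown \eqref{transf} is smooth and increasing. It therefore maps the subsolutions (supersolutions) of \eqref{hjb} onto the positive subsolutions (supersolutions) of $(E_0)$ with $w(0,\cdot)\le e^{\mu h}$ (respectively $\ge e^{\mu h}$).

The function $e^{\mu V}$ is the value function of an ordinary control problem with the bounded discount rate $-\mu f$. The following result is thus classical, see \cite{L83} or \cite{M21}.

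\begin{mylem}\label{lem:V}
$V$ is a bounded viscosity solution of \eqref{hjb}.
\end{mylem}

\begin{mylem}\label{lem:loc}
Let $w_1$ be a subsolution and $w_2$ a supersolution of $(E_0)$. Let $Q=[\tau_1,\tau_2]\times\bar B\subset[0,T]\times\R^n$ with $B$ a ball, and let $\phi\ge0$ be smooth with $\phi_\tau\ge\LL_0^u\phi$ on $Q$ for all $u$. If $w_1-w_2\le\phi$ on the parabolic boundary of $Q$, then $w_1-w_2\le\phi$ on $Q$.
\end{mylem}

\begin{proof}
The function $w_2+\phi$ is a supersolution inside $Q$. The comparison principle on bounded cylinders \cite[Theorem 8.2]{CIL92} applies, because its structure condition holds for Lipschitz coefficients by \cite[Example 3.6]{CIL92}.
\end{proof}

The next lemma allows us to compare a solution of the degenerate equation with barriers for a nondegenerate one. It is essential that $\varepsilon$ does not depend on the barrier.

\begin{mylem}\label{lem:path}
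Let $n=1$, let $w$ solve $(E_0)$, and let $R>0$. There is $\varepsilon\in(0,1]$ such that the following holds in every rectangle $Q=[0,\tau_0]\times[-R,R]$ with $0<\tau_0\le T$.

(i) If $\phi$ is a supersolution of $(E_\varepsilon)$, each point of $Q$ at which $w>\phi+1$ is joined to the parabolic boundary by a path in $Q\cap\{w>\phi\}$.

(ii) If $\phi$ is a subsolution of $(E_\varepsilon)$, each point of $Q$ at which $w<\phi-1$ is joined to the parabolic boundary by a path in $Q\cap\{w<\phi\}$.
\end{mylem}

\begin{proof}
Let $M_R$ be a bound for $|w|$, and $\omega$ a nondecreasing modulus of continuity of $w$, on $[0,T]\times[-R-1,R+1]$. For $\delta\in(0,1)$ put $r_\delta=2\sqrt{M_R\delta}$. Choose $\delta$ so small that $r_\delta<1$, $\omega(r_\delta)<1$ and
\begin{equation}\label{delta}
(3L^2+2L)\,\omega(r_\delta)+\mu LM_Rr_\delta+\tfrac32\delta<1,
\end{equation}
and set $\varepsilon=\delta^2$.

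To prove (i), let $\mathcal O$ be the connected component of $Q\cap\{w>\phi\}$ containing the given point. It is relatively open in $Q$ and path connected, and $\bar{\mathcal O}\cap\{w>\phi\}=\mathcal O$. Suppose that it does not meet the parabolic boundary. For small $\beta>0$, the function
\[
w(\tau,y)-\phi(\tau,x)-\frac{(x-y)^2}{2\delta}-\frac{\beta}{\tau_0-\tau},
\qquad(\tau,x)\in\bar{\mathcal O},\ \ \tau<\tau_0,\ \ |y|\le R+1,
\]
has a maximum larger than $1$. Let $(\tau,x,y)$ be a maximum point. Comparison with $(\tau,x,x)$ gives $(x-y)^2/(2\delta)\le|w(\tau,y)-w(\tau,x)|$. It follows first that $|x-y|\le r_\delta$, and then that $(x-y)^2/\delta\le2\omega(r_\delta)$. Moreover $w(\tau,x)-\phi(\tau,x)>1-\omega(r_\delta)>0$. Hence $(\tau,x)\in\mathcal O$, and the maximum is an interior one.

By the parabolic theorem of sums \cite[Theorem 8.3]{CIL92}, there are $(q_1,p,P_1)$ in the closed superjet of $w$ at $(\tau,y)$ and $(q_2,p,P_2)$ in the closed subjet of $\phi$ at $(\tau,x)$, with $q_1>q_2$, $p=(y-x)/\delta$ and
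\[
P_1\alpha_1^2-P_2\alpha_2^2\le\frac3\delta(\alpha_1-\alpha_2)^2\qquad\text{for all }\alpha_1,\alpha_2\in\R.
\]
In particular $-P_2\le3/\delta$. We subtract the two viscosity inequalities, and use $c\ge1$ and $w(\tau,y)-\phi(\tau,x)>1$. This yields
\[
0\le\Big(\frac{3L^2}2+L\Big)\frac{(x-y)^2}{\delta}+\frac{3\varepsilon}{2\delta}+\mu LM_R|x-y|-1,
\]
contrary to \eqref{delta}.

For (ii), replace $w(\tau,y)-\phi(\tau,x)$ by $\phi(\tau,x)-w(\tau,y)$. The second-order component of the jet of $\phi$ is now at most $3/\delta$, and the same final inequality results.
\end{proof}

\section{Main results}

We begin with the scalar case, where no growth condition is needed. Theorems \ref{thm:one}--\ref{thm:two} are proved in the Appendix.

\begin{mythm}\label{thm:one}
Let Assumptions 1 and 2 hold, let $n=1$, and suppose that $b$ and $\sigma$ do not depend on $t$. Then, for every $\mu>0$, $V$ is the only viscosity solution of \eqref{hjb} in $C([0,T]\times\R)$.
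\end{mythm}

In any dimension, an upper bound on the subsolution suffices for comparison.

\begin{mythm}\label{thm:comp}
Let Assumptions 1 and 2 hold, let $\mu>0$, and suppose that the problem has exponent $\gamma$. Let $\Phi$ be a gauge satisfying \eqref{tack}. If $v_1\in\mathcal K_{\gamma,\Phi}$ is a subsolution and $v_2$ is any supersolution of \eqref{hjb}, then $v_1\le v_2$. In particular, $V$ is the smallest viscosity solution, and it is the only one in $\mathcal K_{\gamma,\Phi}$.
\end{mythm}

From dimension two on, condition \eqref{tack} cannot be weakened.

\begin{mythm}\label{thm:two}
Let $n\ge2$ and $\gamma\in[0,1]$, and let $\Phi$ be a gauge for which \eqref{tack} fails. There are smooth maps $b,\sigma:\R^n\to\R^n$, with bounded derivatives of every positive order and $|b|+|\sigma|\le C\jp{x}^\gamma$, and a continuous function $g\ge0$ on $[0,T]\times\R^n$, $g\not\equiv0$, with the following property. For $f=h=0$ and every $\mu>0$, all the functions
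\begin{equation}\label{family}
v^\nu(t,x)=\mu^{-1}\log\big(1+\nu g(T-t,x)\big),\qquad\nu\ge0,
\end{equation}
are viscosity solutions of \eqref{hjb} and belong to $\mathcal K_{\gamma,\Phi}$.
\end{mythm}

\begin{Remark}
The function $g$ solves the linear equation $g_\tau=\frac12\sigma^\top g_{xx}\sigma+b^\top g_x$ in the viscosity sense, with $g(0,\cdot)=0$. Taking $\gamma=0$, we see that Widder's theorem fails for degenerate equations in the plane, even with time-independent coefficients in $C_b^\infty$ and no potential.
\end{Remark}

The last two theorems give a characterization.

\begin{mythm}
Fix $n\ge2$, $\mu>0$, $\gamma\in[0,1]$ and a gauge $\Phi$. The value function is the only solution of \eqref{hjb} in $\mathcal K_{\gamma,\Phi}$, for every problem of exponent $\gamma$ satisfying Assumptions 1 and 2, if and only if \eqref{tack} holds. For the class $v\le C(1+|x|)^q$ with $q\ge0$, the condition is \eqref{power}.
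\end{mythm}

\begin{proof}
The first assertion follows from Theorems \ref{thm:comp} and \ref{thm:two}. For the second, take $\Phi(r)=(1+r)^{q/(1-\gamma)}$ if $\gamma<1$, and $\Phi(r)=e^{qr}$ if $\gamma=1$. In both cases $\Phi(d_\gamma(|x|))$ is comparable to $(1+|x|)^q$.
\end{proof}

\begin{Remark}
Examples 5.1 and 5.2 of \cite{DS26} have a scalar state and time-independent dynamics. By Theorem \ref{thm:one}, their HJB equations have exactly one continuous viscosity solution. The restriction $\mu<\mu^*$ in the second of these examples can be removed.
\end{Remark}

\section{Some examples}

The following examples show that neither of the two restrictions in Theorem \ref{thm:one} can be omitted. In both of them $U$ is a single point.

\medskip
$\mathbf{Example\ 5.1.}$ Let $n=2$ and $f=h=0$, so that $V=0$. Consider the linear system
\[
dX_1=\tfrac14X_1\,ds+X_1\,dW,\qquad dX_2=\tfrac12X_1\,ds,
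\]
which is of the type used for arithmetic Asian options. On $\{x_1>0\}$, in the variables $y=\log x_1$ and $\xi=x_2$, its generator is the operator in \eqref{g0} with $m(y)=e^{y/2}$. With $F$ from Lemma \ref{lem:expl}, put
\[
g(\tau,x)=\begin{cases}e^{2\sqrt{x_1}-x_2}\,F(\tau,\log x_1),&x_1>0,\\ 0,&x_1\le0.\end{cases}
\]
The drift $e^{y/2}-\frac14$ of $\eta$ is bounded on $(-\infty,0]$, with all its derivatives. Starting from $y<0$, the process must reach $0$ before it can explode. Hence $F(\tau,y)\le Ce^{-y^2/C}$ for $y\le0$ and $\tau\le T+1$. Interior estimates for \eqref{Feq} give bounds of the same form for all derivatives of $F$ when $\tau\le T$. It follows that $g$ is smooth across $\{x_1=0\}$.

Thus, for every $\mu>0$, the functions \eqref{family} are distinct smooth solutions of \eqref{hjb}, and
\[
0\le\mu v^\nu(t,x)\le\log(1+\nu)+2\sqrt{|x_1|}+|x_2|.
\]
The adjoint processes of this problem vanish, whereas $\partial_{x_2}v^\nu<0$ wherever $v^\nu>0$. So the jet inclusions of \cite[Theorem 4.1]{DS26} do not extend from $V$ to other solutions of \eqref{hjb}.

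The process $\exp(2\sqrt{X_1}-X_2)$ is, up to a constant factor, a stochastic exponential with lognormal volatility. It is a strict local martingale of the kind found by Sin \cite{S98}. The link between such processes and nonuniqueness for valuation equations is studied in \cite{BKX12}. What matters here is that the mechanism occurs for a globally Lipschitz system.

\medskip
$\mathbf{Example\ 5.2.}$ Let $n=1$, $h=0$ and $\mu>0$. For $\tau=T-t>0$ put
\[
\kappa=S(4\tau^3e^x-1),\qquad g=\exp(e^x-\tau^{-3}),
\]
\[
\sigma=\sqrt6\,\tau^{-2}e^{-x}\kappa,\qquad b=-\tfrac12\sigma^2,\qquad
f=\frac{3(1-\kappa^2)\,g}{\mu\tau^4(1+g)},
\]
and let $g,\sigma,b,f$ vanish at $\tau=0$. We have $\sigma=\tau\Sigma(x+3\log\tau)$, where $\Sigma(r)=\sqrt6e^{-r}S(4e^r-1)$ belongs to $C_b^\infty$. Hence $\sigma$ and $b$ are bounded and Lipschitz in $(t,x)$. On the support of $f$ we have $e^x\le\tau^{-3}/2$, so $f$ and its first derivatives are bounded by a power of $1/\tau$ times $C\exp(-\tau^{-3}/2)$. Assumptions 1 and 2 therefore hold.

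In the variable $z=e^x$ the generator is $3\tau^{-4}\kappa^2\partial_z^2$. Consequently
\[
\big(\partial_t+\tfrac12\sigma^2\partial_x^2+b\,\partial_x\big)(1+g)=-3\tau^{-4}(1-\kappa^2)g=-\mu f\,(1+g).
\]
So $v=\mu^{-1}\log(1+g)$ is a smooth solution of \eqref{hjb}. It is unbounded, and hence differs from $V$.

\section{Concluding remarks}

Under Assumptions 1 and 2, the risk-sensitive HJB equation needs no growth condition when the state is scalar and the dynamics are autonomous. In higher dimensions, the upper bounds that give uniqueness for all problems are exactly those satisfying \eqref{tack}. Neither statement depends on the value of $\mu>0$.

We have not decided two related questions. The first is whether uniqueness holds among solutions that are globally Lipschitz in $x$ when $\gamma>1/2$. The second is whether growth conditions can be dropped in all dimensions when $\sigma$ does not depend on $x$.

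\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
Let $v$ be a viscosity solution, define $w>0$ by \eqref{transf}, and put $M=e^{\mu\|h\|_\infty}$. We shall prove that
\begin{equation}\label{goal}
w(\tau_0,0)\le M+1\qquad\text{for all }\tau_0\in(0,T].
\end{equation}
The hypotheses and $M$ are invariant under translations of $x$. So \eqref{goal} implies that $v$ is bounded above. Theorem \ref{thm:comp}, whose proof is independent of this one, then gives $v=V$ on taking $\gamma=1$ and $\Phi=1$.

Write $s=1+|x|$ and $a=\sigma^2+\varepsilon$. Choose $\Lambda\ge1$ such that
\[
a\le\Lambda s^2,\qquad|b|\le\Lambda s\qquad\text{for all }x\in\R,\ u\in U,\ \varepsilon\in(0,1].
\]
Fix an integer $k\ge1$ and set
\[
E=9k^2\Lambda,\qquad K=3\Lambda+5E,\qquad N=30+2KT,\qquad R=e^{N+2}.
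\]
These numbers do not depend on $\varepsilon$. We may therefore take the $\varepsilon$ that Lemma \ref{lem:path} assigns to $w$ and $R$. We abbreviate $\LL^u=\LL^u_\varepsilon=\frac12a\,\partial_x^2+b\,\partial_x$.

\medskip
Step 1. A steep supersolution.

Let $\psi\in C^2(\R)$ solve
\[
\psi''=\max_{u\in U}\frac{2\,(E\psi-b(x,u)\psi')}{a(x,u)},\qquad\psi(0)=1,\quad\psi'(0)=0.
\]
The solution is global, since the right-hand side is continuous and is Lipschitz in $(\psi,\psi')$, locally uniformly in $x$. By construction,
\begin{equation}\label{eigen}
\min_{u\in U}\LL^u\psi=E\psi.
\end{equation}
This is where we use that $b$ and $\sigma$ do not depend on time.

The function $\Pi=(1+x^2)^k$ satisfies $\LL^u\Pi\le8k^2\Lambda\Pi<E\Pi$. By \eqref{eigen}, the quotient $z=\psi/\Pi$ therefore has $z''>0$ at each point where $z>0$ and $z'=0$. Since $z(0)=1$ and $z'(0)=0$, the derivative $z'$ is positive just to the right of $0$ and cannot have a first positive zero. Thus $z$ increases on $[0,\infty)$, and likewise it decreases on $(-\infty,0]$. In particular $\psi>0$ and $\psi(\pm1)\ge2^k$. Also $\psi/(1+x^2)$ increases on $[0,\infty)$, so
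\begin{equation}\label{Psi}
\Psi(x):=\int_0^x\frac{\psi(r)}{(1+r)^2}\,dr\le\frac{x\,\psi(x)}{1+x^2}\le\frac{2\psi(x)}{1+x},\qquad x\ge0.
\end{equation}
Put $\overline w=2e^{E\tau}\psi$. By \eqref{eigen} and $c\ge0$, the function $M+A\overline w$ is a supersolution of $(E_\varepsilon)$ for each $A\ge0$.

\medskip
Step 2. Cutting off the second derivative.

We next look for a comparable subsolution supported in $[-R,R]$. Multiplying $\psi$ by a cutoff would create an error involving $a\psi'$, for which we have no bound uniform in $\varepsilon$. We cut off $\psi''$ instead.

Consider $x\ge0$. Let $\theta_0(y)=(1-y/N)_+^4$ and $\theta_j=(-1)^j\theta_0^{(j)}$ for $j=1,2,3$. These functions are continuous and nonnegative, and for $y\ge0$ we have $\theta_1\le4/N$ and $\theta_2\le12/N^2$. We evaluate them at
\[
y(\tau,x)=\log(1+x)+K\tau,
\]
or at $y(\tau,r)$ inside integrals with respect to $r$. The function $\chi=\theta_0(y(\tau,x))$ satisfies
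\[
\chi_\tau=-K\theta_1,\qquad\chi_x=-\theta_1/s,\qquad\chi_{xx}=(\theta_1+\theta_2)/s^2.
\]
Define $\tilde\psi=\chi\psi+I$, where
\begin{equation}\label{I}
\begin{aligned}
I(\tau,x)&=\int_0^x\psi(r)\big[-2\chi_x(\tau,r)+(x-r)\chi_{xx}(\tau,r)\big]\,dr\\
&=\int_0^x\frac{\psi(r)}{(1+r)^2}\big[(2+x+r)\theta_1+(x-r)\theta_2\big]\,dr.
\end{aligned}
\end{equation}
Put also
\[
I_j=s\int_0^x\frac{\psi(r)\,\theta_j}{(1+r)^2}\,dr\quad(j=1,2),\qquad D=\theta_1\psi+I_2.
\]
Differentiation gives
\begin{equation}\label{deriv}
\tilde\psi_x=\chi\psi'+\frac{\theta_1\psi+I_1+I_2}{s},\qquad\tilde\psi_{xx}=\chi\psi''.
\end{equation}
An integration by parts and \eqref{Psi} give
\[
I_1=s\,\theta_1\Psi(x)+s\int_0^x\frac{\theta_2\Psi(r)}{1+r}\,dr\le2D.
\]
Since $s\le2+x+r\le2s$ in \eqref{I}, and $\partial_\tau\theta_j=-K\theta_{j+1}$, we obtain
\[
0\le I\le2I_1+I_2\le5D,\qquad0\le\tilde\psi_x-\chi\psi'\le3D/s,\qquad-\tilde\psi_\tau\ge KD.
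\]
Therefore, for every $u\in U$,
\begin{equation}\label{sub1}
\LL^u\tilde\psi-E\tilde\psi-\tilde\psi_\tau\ge\chi\,(\LL^u\psi-E\psi)+(K-3\Lambda-5E)D\ge0.
\end{equation}
By \eqref{Psi} we also have $D\le(4/N+24/N^2)\psi\le\psi/5$, so that
\begin{equation}\label{sandwich}
\chi\psi\le\tilde\psi\le2\psi.
\end{equation}

\medskip
Step 3. A subsolution supported in $[-R,R]$.

Suppose that $y(\tau,x)\ge N+1$. Then $\chi=\theta_1=0$ at $(\tau,x)$. The integrand in \eqref{I} vanishes unless $1+r\le s/e$, in which case $x-r\ge s/2$. Hence $\tilde\psi=I\ge(I_1+I_2)/2$, and \eqref{deriv} gives
\begin{equation}\label{slope}
0\le s\,\tilde\psi_x\le2\tilde\psi\qquad\text{where }y\ge N+1.
\end{equation}
In this region an ordinary cutoff can be used. Fix a nonincreasing $Z\in C^2(\R)$ that equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, vanishes on $[2,\infty)$, and is convex near $2$. Then $Z''\ge-C_0Z$ for an absolute constant $C_0$. Put $\zeta=Z(y-N)$, so that
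\[
\zeta_\tau=-K|Z'|,\qquad\zeta_x=-|Z'|/s,\qquad\zeta_{xx}\ge-C_0\zeta/s^2.
\]
By \eqref{sub1} and \eqref{slope}, for every $u$,
\begin{align*}
(\LL^u-E-\partial_\tau)(\zeta\tilde\psi)
&\ge a\zeta_x\tilde\psi_x+\big(\tfrac12a\zeta_{xx}+b\zeta_x-\zeta_\tau\big)\tilde\psi\\
&\ge(K-3\Lambda)|Z'|\tilde\psi-C_0\Lambda\zeta\tilde\psi\ \ge\ -C_0\Lambda\zeta\tilde\psi.
\end{align*}
Let $C_1=C_0\Lambda+2\lambda$, which does not depend on $k$. Since $c\le2\lambda$, the function
\[
\underline w=e^{(E-C_1)\tau}\zeta\tilde\psi
\]
is a classical subsolution of $(E_\varepsilon)$ for $x>0$.

Define $\underline w$ for $x\le0$ by the same construction after the reflection $x\mapsto-x$. At $x=0$ both versions of $\zeta\tilde\psi$ equal $\theta_0(K\tau)$. By \eqref{deriv}, the right derivative there is $\theta_1(K\tau)>0$ and the left derivative is $-\theta_1(K\tau)$. No test function touches such a corner from above. So $\underline w$ is a viscosity subsolution on the whole line, as is $A\underline w$ for $A\ge0$.

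At $x=\pm1$ we have $y\le N/2$, hence $\zeta=1$ and $\chi\ge1/16$. Using \eqref{sandwich}, we conclude that
\begin{equation}\label{barriers}
0\le\underline w\le\overline w,\qquad\underline w(\tau,\pm R)=0,\qquad
\overline w(\tau,0)\le32e^{C_1T}2^{-k}\,\underline w(\tau,\pm1).
\end{equation}

\medskip
Step 4. The crossing argument.

The idea of following sign components back to the parabolic boundary comes from the Sturmian theory of scalar parabolic equations, see \cite{Ma82,A88}. Let $Q=[0,\tau_0]\times[-R,R]$ and
\[
A=\max_{\pm}\frac{w(\tau_0,\pm1)+2}{\underline w(\tau_0,\pm1)}.
\]
We claim that
\begin{equation}\label{cross}
w(\tau_0,0)\le M+1+A\overline w(\tau_0,0).
\end{equation}
Otherwise Lemma \ref{lem:path}(i) gives a path in $Q\cap\{w>M+A\overline w\}$ from $(\tau_0,0)$ to the parabolic boundary. Since $w(0,\cdot)\le M$, it ends at $(\tau_1,R)$ or $(\tau_1,-R)$ with $\tau_1>0$. The two cases are symmetric, and we consider the first.

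By the choice of $A$ and Lemma \ref{lem:path}(ii), there is also a path in $Q\cap\{w<A\underline w\}$ from $(\tau_0,1)$ to the parabolic boundary. On the lateral sides we have $w>0=\underline w$. This path therefore ends at a point $(0,x_1)$ with $|x_1|<R$.

The four points $(\tau_0,0)$, $(\tau_0,1)$, $(\tau_1,R)$, $(0,x_1)$ lie on $\partial Q$ in this cyclic order. By the Jordan curve theorem, the two paths meet. At a common point we have $M+A\overline w<w<A\underline w$, which contradicts \eqref{barriers}. This proves \eqref{cross}.

Finally, \eqref{barriers} and \eqref{cross} give
\[
w(\tau_0,0)\le M+1+32e^{C_1T}2^{-k}\Big(2+\max_\pm w(\tau_0,\pm1)\Big).
\]
Letting $k\to\infty$ proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

\begin{proof}
We use the classical iteration over expanding balls, compare \cite{T36,G99}. Let $w_1,w_2$ correspond to $v_1,v_2$ by \eqref{transf}, and put $\varrho(x)=d_\gamma(\jp{x})$. After multiplying $\Phi$ by a constant, we may assume that $w_1\le e^{\Phi(\varrho)}$. Since $w_2>0$, also $w_1-w_2\le e^{\Phi(\varrho)}$.

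\medskip
Step 1. One time step.

We have $|\varrho_x|\le\jp{x}^{-\gamma}$, $|\varrho_{xx}|\le C\jp{x}^{-1-\gamma}$ and $\varrho\ge\jp{x}^{1-\gamma}/\sqrt2$. So there is $N\ge1$ such that
\begin{equation}\label{rho}
\LL_0^u\varrho\le N\varrho,\qquad|\sigma^\top\varrho_x|^2\le N\qquad\text{for all }u.
\end{equation}
For $r\ge2$ the set $\{\varrho\le r\}$ is a ball. Put
\[
\Theta(\tau,r)=\max_{\varrho(x)\le r}(w_1-w_2)_+(\tau,x),\qquad
\delta(r)=\min\Big\{\frac{\log2}N,\ \frac{r^2}{2N(\Phi(4r)+r)}\Big\}.
\]
Let $0\le\tau_1<\tau_2\le T$ with $\tau_2-\tau_1\le\delta(r)$, let $\alpha=r/(2N\delta(r))$, and define
\[
\phi=\Theta(\tau_1,4r)+\exp\big\{\Phi(4r)-4\alpha r+\alpha e^{N(\tau-\tau_1)}\varrho+2N\alpha^2(\tau-\tau_1)\big\}.
\]
On $[\tau_1,\tau_2]$ we have $e^{N(\tau-\tau_1)}\le2$, so \eqref{rho} gives $\phi_\tau\ge\LL_0^u\phi$. Moreover $w_1-w_2\le\phi$ on the parabolic boundary of $[\tau_1,\tau_2]\times\{\varrho\le4r\}$. Where $\varrho\le r$, the exponent in $\phi$ is at most
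\[
\Phi(4r)-2\alpha r+2N\alpha^2\delta(r)=\Phi(4r)-\frac{r^2}{2N\delta(r)}\le-r.
\]
Lemma \ref{lem:loc} therefore yields
\begin{equation}\label{iter}
\Theta(\tau_2,r)\le\Theta(\tau_1,4r)+e^{-r}.
\end{equation}

\medskip
Step 2. Iteration.

Put $r_j=4^jr$. By monotonicity, $\int_{4r_j}^{16r_j}s\,ds/\Phi(s)\le120\,r_j^2/\Phi(4r_j)$. Hence \eqref{tack} gives $\sum_jr_j^2/\Phi(4r_j)=\infty$. Since
\[
\frac{r_j^2}{\Phi(4r_j)+r_j}\ge\frac12\min\Big\{\frac{r_j^2}{\Phi(4r_j)},1\Big\},
\]
we get $\sum_j\delta(r_j)=\infty$. Starting from any $\tau\le T$, finitely many applications of \eqref{iter} thus reach time $0$, where $\Theta=0$. So $\Theta(\tau,r)\le\sum_{j\ge0}e^{-4^jr}$, and letting $r\to\infty$ gives $w_1\le w_2$.

The assertions about $V$ follow from Lemma \ref{lem:V}, because bounded continuous functions belong to $\mathcal K_{\gamma,\Phi}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

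\begin{proof}
It suffices to treat $n=2$, since further coordinates can be given zero dynamics. The starting point is the function $g_0$ in \eqref{g0}. Its factor $e^\varphi F$ is a nonnegative null solution of an equation with the large potential $m^2/2$, as in \cite{Mu95}. Two obstacles remain: the drift $m^2/2$ is not Lipschitz, and $g_0$ grows too fast as $\xi\to-\infty$. We remove the first by a change of variables. For the second, we switch off the noise where $\xi\le-m(y)^2$, and make $m$ comparatively small at the points $y=2^k$.

\medskip
Step 1. Choice of $m$.

Put $a_k=4^k/\Phi(2^k)$. Since $\int_{2^{k-1}}^{2^k}r\,dr/\Phi(r)\ge\frac38a_k$ and \eqref{tack} fails, we have $\sum_{k\ge1}a_k<\infty$. The numbers $e_k=2^{-k}+\sum_{i\ge k}2^{k-i}a_i$ satisfy
\begin{equation}\label{ek}
\sum_{k\ge1}e_k<\infty,\qquad e_k\ge\max\{2^{-k},a_k\},\qquad e_{k+1}\le2e_k.
\end{equation}
Choose $k_0\ge3$ with $e_k\le1$ for $k\ge k_0$. Define $m(y)=\jp{y}e^{\beta(y)}$, where $\beta=0$ on $(-\infty,2^{k_0}]$ and
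\[
\beta(y)=\log(1/e_k)\,S\Big(\frac{y-2^k}{k}\Big)S\Big(\frac{2^{k+1}-y}{k}\Big),\qquad2^k\le y\le2^{k+1},\quad k\ge k_0.
\]
Then $m\ge1$ is smooth. Since $0\le\log(1/e_k)\le k\log2$, we have $\ell=m'/m\in C_b^\infty$. Moreover
\[
\int_{2^k}^{2^{k+1}}\frac{dy}{m(y)}\le2k\,2^{-k}+e_k,
\]
so Lemma \ref{lem:expl} applies. Let $\varphi(y)=\int_0^ym$, and let $g_0$ be given by \eqref{g0}.

By \eqref{ek}, $1/e_j\le2^{k-j}/e_k$ for $j\le k$, and $4^k\le4^k/e_k\le\Phi(2^k)$ for $k\ge k_0$. Hence, for $k\ge k_0$,
\begin{equation}\label{sizes}
\varphi(2^{k+1})\le C+\sum_{j=k_0}^k\frac{4^{j+1}}{e_j}\le C+8\Phi(2^k),\qquad
m(2^{k+1})^2=1+4^{k+1}\le5\Phi(2^k).
\end{equation}

\medskip
Step 2. A planar diffusion with coefficients in $C_b^\infty$.

Take $\kappa,\kappa_0\in C_c^\infty((-2,2))$ with values in $[0,1]$, such that $\kappa_0=1$ on $[-\pi/2,\pi/2]$, $\kappa=1$ on $[0,\pi/2]$ and $\kappa=0$ on $(-\infty,-\pi/4]$. In the variables $z=(y,\vartheta)\in\R^2$, define
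\[
\mathcal V=\partial_y-\ell(y)\sin(2\vartheta)\,\partial_\vartheta,\qquad
\mathcal A=\tfrac12\kappa(\vartheta)^2\big(\mathcal V^2-\ell\,\mathcal V\big)+\tfrac12\kappa_0(\vartheta)\cos^2\vartheta\;\partial_\vartheta.
\]
This is the generator of an SDE with one Brownian motion, diffusion vector $\kappa\mathcal V$, and coefficients in $C_b^\infty$. Denote its solution by $z_t=(y_t,\vartheta_t)$.

The coefficients of the equation for $\vartheta_t$ vanish on the lines $\vartheta=\pm\pi/2$. So each process $\vartheta_t\mp\pi/2$ solves a homogeneous linear SDE with bounded coefficients, and keeps its sign. The strip $\mathcal S=\{|\vartheta|<\pi/2\}$ and its complement are therefore invariant.

On $\mathcal S$ we use the coordinates $(y,\xi)$ with $\xi=m(y)^2\tan\vartheta$. Since $\mathcal Vy=1$ and $\mathcal V\xi=0$, in these coordinates
\begin{equation}\label{Axi}
\mathcal A=\tfrac12\kappa^2(\partial_y^2-\ell\,\partial_y)+\tfrac12m^2\partial_\xi.
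\end{equation}
Here $\kappa=1$ for $\xi\ge0$, and $\kappa=0$ for $\xi\le-m(y)^2$. The process $\xi_t$ increases at rate at least $1/2$. For $j=1,2$,
\begin{equation}\label{superm}
\mathcal A\,e^{j\varphi-j^2\xi}=\tfrac12j^2m^2(\kappa^2-1)\,e^{j\varphi-j^2\xi}\le0.
\end{equation}

\medskip
Step 3. A continuous null solution.

For an initial point in $\mathcal S$, let $\varsigma=\inf\{t\ge0:\xi_t\ge0\}$. Then $\varsigma\le2|\xi|$. For $\tau\in\R$ define
\[
g(\tau,z)=\mathbb E_z\big[g_0(\tau-\varsigma,y_\varsigma,\xi_\varsigma)\big]\quad\text{on }\mathcal S,\qquad g(\tau,z)=0\quad\text{off }\mathcal S.
\]
Then $g=0$ for $\tau\le0$, and $g=g_0$ where $\xi\ge0$. By Lemma \ref{lem:expl}, $g(\tau,\cdot)\not\equiv0$ for $\tau>0$. By \eqref{superm}, the processes $e^{j\varphi(y_t)-j^2\xi_t}$ are supermartingales. As $0\le F\le1$, it follows that on $\mathcal S$
\begin{equation}\label{gbound}
0\le g\le e^{\varphi(y)-\xi},
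\end{equation}
and, because $\xi_\varsigma=0$ when $\xi\le0$, that
\begin{equation}\label{L2}
\mathbb E_z\big[g_0(\tau-\varsigma,y_\varsigma,\xi_\varsigma)^2\big]\le e^{2\varphi(y)-4\xi}\qquad\text{for }\xi\le0.
\end{equation}

We check that $g$ is continuous. The paths depend continuously on the initial point, in probability and locally uniformly in time. So does $\varsigma$, because $\xi_t$ increases at rate at least $1/2$. By the uniform integrability in \eqref{L2}, $g$ is continuous on $\{\xi\le0\}$, and hence on $\R\times\mathcal S$. As $\vartheta\uparrow\pi/2$, \eqref{gbound} shows that $g\to0$ locally uniformly. Finally, while $\tan\vartheta_t\le-1$, the component $y_t$ is constant and $\tan\vartheta_t$ increases at rate $1/2$. If $\tau\ge0$ and $\tan\vartheta\le-1-\tau/2$, then $\varsigma\ge\tau$ and $g(\tau,z)=0$. This gives continuity at $\vartheta=-\pi/2$.

For every $(\tau,z)$, the process $g(\tau-t,z_t)$ is a local martingale. Off $\mathcal S$ it vanishes. On $\mathcal S$, it is a martingale up to time $\varsigma$ by the Markov property. After $\varsigma$ the path stays in $\{\xi\ge0\}$, where $g=g_0$ and $\kappa=1$, so It\^o's formula, \eqref{g0} and \eqref{Axi} apply. By It\^o's formula for test functions and optional stopping, a continuous function with this local martingale property is a viscosity solution of $g_\tau=\mathcal Ag$.

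\medskip
Step 4. Growth of $g$.

Let $k\ge k_0$, $y_*=2^{k+1}$ and $\Gamma=m(y_*)^2$. We claim that
\begin{equation}\label{gate}
g(\tau,z)\le e^{\varphi(y_*)+\Gamma}\qquad\text{whenever }y<y_*.
\end{equation}
This is clear off $\mathcal S$, and it follows from \eqref{gbound} if $\xi\ge-\Gamma$.

Suppose that $\xi<-\Gamma$, and let $\varsigma'<\varsigma$ be the time at which $\xi_t=-\Gamma$. The process $y_t$ cannot reach $y_*$ before $\varsigma'$. Indeed, at a first hitting time $t_1<\varsigma'$ we would have $\xi_{t_1}<-m(y_{t_1})^2$. This strict inequality persists near $t_1$. By \eqref{Axi}, $y_t$ would be constant near $t_1$, which is impossible at a first hitting time. Thus $y_{\varsigma'}\le y_*$. The strong Markov property and \eqref{gbound} now give
\[
g(\tau,z)=\mathbb E_z\big[g(\tau-\varsigma',z_{\varsigma'})\big]\le e^{\varphi(y_*)+\Gamma},
\]
as claimed.

Apply \eqref{gate} with $2^k\le y<2^{k+1}$, or with $k=k_0$ if $y<2^{k_0}$. By \eqref{sizes},
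\begin{equation}\label{growth}
g(\tau,y,\vartheta)\le\exp\{C\,\Phi(|y|)\}\qquad\text{for all }\tau,y,\vartheta.
\end{equation}

\medskip
Step 5. Passage to exponent $\gamma$.

Let $\rho:\R\to\R$ be the inverse of $d_\gamma$, so that $\rho'=\jp{\rho}^\gamma$. Consider the diffeomorphism of the plane
\[
x_1=\rho(y),\qquad x_2=\rho'(y)\,\vartheta.
\]
The image of $z_t$ solves an SDE with coefficients $\sigma_i=\kappa\mathcal Vx_i$ and $b_i=\mathcal Ax_i$.

Because $\gamma\le1$, the functions $1/\rho'$ and $\rho''/\rho'=\gamma\rho\jp{\rho}^{\gamma-2}$ belong to $C_b^\infty$ as functions of $y$. Hence each of $\sigma_i,b_i$ has the form $\rho'(y)B(y,\vartheta)$, where $B\in C_b^\infty$ vanishes for $|\vartheta|\ge2$. In particular $|b|+|\sigma|\le C\jp{x_1}^\gamma$. The formulas
\[
\partial_{x_1}=\frac1{\rho'}\Big(\partial_y-\frac{\rho''}{\rho'}\,\vartheta\,\partial_\vartheta\Big),\qquad
\partial_{x_2}=\frac1{\rho'}\,\partial_\vartheta
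\]
show that all $x$-derivatives of $b$ and $\sigma$ of positive order are bounded.

In the variables $x$, the function $1+\nu g$ is a positive viscosity solution of $w_\tau=\frac12\sigma^\top w_{xx}\sigma+b^\top w_x$ with initial value $1$. Therefore \eqref{family} solves \eqref{hjb} with $f=h=0$, for every $\mu>0$. Since $|y|=d_\gamma(|x_1|)\le d_\gamma(|x|)$, estimate \eqref{growth} shows that $v^\nu\in\mathcal K_{\gamma,\Phi}$.
\end{proof}

\end{document}
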